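# A Simpler Analysis of Group Chat Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cook, Kenthapadi and Mishra showed that their algorithm for finding Twitter group chats accepts every well-behaved chat and recovers its period and start time, assuming a step-function timeline and exact autocorrelations. We give a short, complete proof. Their argument bounds the product of a Fourier coefficient and an autocorrelation by expressions in the parameters of the chat. We show that the constant $1/2$ separates the true period from the wrong ones, and that each wrong period is excluded by one factor alone. Their main inequality can then be weakened to two numerical conditions. Like the original proof, ours needs two provisos absent from the published statement: the grid of periods must resolve the true period, and the synchronization test must receive the true period. Examples show that neither can simply be dropped.

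### Categories and Subject Descriptors

H.2.8 [Information Systems]: Database Applications—*Data Mining*

### Keywords

Periodicity detection, Autocorrelation, Group chats

## 1. INTRODUCTION

A recurring meeting leaves a train of pulses in a timeline of messages. Two classical statistics respond to such a train, and each has a blind spot. The Fourier coefficient can be large at fractions of the period, and the autocorrelation can be large at multiples of it. Cook, Kenthapadi and Mishra [3] multiply the two to find group chats on Twitter. Their main guarantee [3, Theorem 5.2] says that the resulting algorithm accepts well-behaved chats.

The published proof combines seven auxiliary statements, five of which appear without proof. Its hardest case is that of long candidate periods. There a decay estimate for the autocorrelation is multiplied by a Fourier estimate with several error terms, and the product is maximized over the candidate.

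In this paper, we avoid that product. Both normalized factors are at most 1, so a score above $1/2$ needs both to exceed $1/2$. For a chat with $m$ meetings and period $\tau$, we make three observations.

1. The autocorrelation is at most $1/2$ at shifts that do not align meetings with meetings.
2. The Fourier factor is at most $1/2$ at periods from $3\tau/2$ to $m\tau$.
3. The autocorrelation is at most $1/2$ at all shifts from $m\tau/2$ on.

Together these exclude every wrong period, while the true period scores above $1/2$.

**Contributions:** We prove the acceptance theorem from four elementary estimates, each proved in full. The decay estimate, the analysis of timing within meetings and the maximization used in [3] are not needed. The proof uses only two consequences of the inequality assumed there, so it covers more chats and every threshold below $1/2$.

We also derive the error term due to the grid, which the appendix of [3] does not treat. The theorem as printed is false for coarse grids. We therefore state the two provisos under which it is proved in [3], and relax the first (§5). The separate rejection theorem [3, Theorem 5.6] is not our subject.

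## 2. RELATED WORK

**Group chats:** The model, algorithm and theorem are from [3]. So are three ideas that we keep: estimating the two factors separately, observing that a misaligned shift pairs meetings only with background, and comparing the timeline with an equal-attendance train whose transform is a geometric series. Cook's dissertation [2] also studies group chats; we have not compared our argument with its text. We know of no other proof of the theorem.

**Determining periodicity:** Combining Fourier analysis with autocorrelation goes back to the autoperiod method of Vlachos, Yu and Castelli [6]. Later work treats multiple periods [7] and likelihood-based estimation for pulse trains [5]. These papers concern different estimators.

**Bounds on autocorrelation:** Our third observation is the simplest case of an inequality of Boas and Kac [1] for positive definite functions of bounded support; see also [4]. We include its one-line proof. Using it in place of the decay estimate is what allows the two factors to be kept apart.

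## 3. PRELIMINARIES

The following combines [3, Definition 5.1] with the step-function assumption of [3, Theorem 5.2].

**DEFINITION 3.1.** *A well-behaved step chat with thresholds $\gamma,\psi$ has $m$ meetings $I_j=[j\tau,j\tau+l)$, $0\le j<m$, where $0<l<\tau$, and satisfies the following.*

- *Its timeline $f$ equals $n_j/l>0$ on $I_j$, equals $n_-/(\tau-l)\ge0$ between consecutive meetings, and vanishes elsewhere.*
- *The smallest count $n_{\min}=\min_j n_j$ satisfies $n_{\min}\ge\gamma(n_{\min}+n_-)$.*
- *In every meeting, at least $\psi$ pairs of the top $k$ members exchange messages.*

### 3.1 Notation

Put $\eta=\max_j n_j/n_{\min}$ and $\rho=n_-/n_{\min}$. Let $N=\sum_j n_j$ count the tweets in meetings, and let $\alpha=N+(m-1)n_-$ count all tweets. As in the appendix of [3], we use

$$\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}\,dt,\qquad A(T)=\int f(t)f(t+T)\,dt.$$

The two normalized factors are

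$$F(T)=|\hat f(1/T)|/\alpha,\qquad R(T)=A(T)/A(0).$$

Both lie in $[0,1]$, by the triangle and Cauchy–Schwarz inequalities respectively.

## 4. FINDING GROUP CHATS

We recall Algorithm 1′ of [3], the version with exact autocorrelations. It accepts a hashtag that passes three tests.

### 4.1 Regular

This test has a finite list of candidate periods and computes the autocorrelation at each of them [3, Algorithm 2, line 5]. It samples the Fourier transform at a list of periods whose range covers the candidates. For a candidate $T$, let $T^*$ be the sampled period whose frequency is nearest to $1/T$. If the two lists coincide, then $T^*=T$. The score of $T$ is

$$S(T)=F(T^*)\,R(T).$$

The test reports a candidate of highest score, provided that score reaches a threshold $\delta<1/2$. Let $\epsilon$ be the largest gap between adjacent periods in either list.

### 4.2 Synchronized

This test folds the whole timeline modulo a given period and finds a circular window of length $w$ holding the most tweets. If the window holds at least a fraction $\gamma$ of all tweets, the test passes and reports the start of the window. In [3], the letter $l$ denotes both $w$ and the meeting duration.

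### 4.3 Cohesive

This test passes if the number of communicating pairs among the top $k$ members, averaged over the meetings, is at least $\psi$.

## 5. THEORETICAL ANALYSIS

We use two provisos.

- **(P1)** Some candidate $T$ satisfies $|T-\tau|\le l/50$ and $|\tau/T^*-1|\le 1/(200m)$.
- **(P2)** The synchronization test folds by the true period $\tau$.

**THEOREM 5.1** (cf. [3, Theorem 5.2]). *Consider a well-behaved step chat with $m\ge3$ and $l\le w$. Suppose that $\tau$ lies in the range of the candidates, that every candidate exceeds $2l$, and that*

$$\frac1{2\eta^2}\Big(1-\frac{2\pi l}{\tau}-\rho\Big)>\max\Big\{\delta,\ 3\rho,\ \frac{2\pi l}{\tau}+\frac{\eta^2}4\Big(1+6\,\frac{\eta+\rho-1}{\rho+1}\Big)\Big\}.\tag{1}$$

*Under (P1) and (P2), Algorithm 1′ accepts the chat. It reports the period with error at most $l+\epsilon$, and the start time (modulo $\tau$) with error at most $w-l$.*

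*The same holds if (1) is replaced by the weaker condition*

$$l\le\tau/25\qquad\text{and}\qquad\eta+\rho\le6/5.\tag{2}$$

**Note 1.** Both provisos are used in [3]. The proof there evaluates the score at $\tau$ itself, which is the case $T=T^*=\tau$ of (P1). Our version also admits grids that miss $\tau$; for example, $\epsilon\le\min\{l/25,\tau/(400m)\}$ suffices.

Proviso (P2) is the input requirement stated in [3, §4.2], where it is met by rounding to whole days. Our bound on the period does not use (P2). It therefore justifies this rounding whenever $\tau$ is a whole number of days and $l+\epsilon$ is under half a day.

**Note 2.** Neither proviso can simply be dropped. Take equal meetings, $n_-=0$, $l=\tau/100$ and $\delta=1/4$, so that (1) holds. If the candidates are $\tau-l$ and $\tau+l$, both have zero autocorrelation and the chat is rejected. Also $F(U)=0$ when $\tau/U=1\pm1/m$, so both tolerances in (P1) have the right order. For (P2), take the same chat with $w=l$ and $\gamma=1$. Folding by any $T$ with $0<|T-\tau|<l$ spreads the meetings over more than one window, and the chat is rejected.

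**Note 3.** The start time is claimed in [3] to within "$l$". Our error $w-l$ is less than the window length, is zero when $w=l$, and is at most the meeting duration when $w\le2l$. It cannot be improved without a tie-breaking rule: for $w<\tau$, the window starting $w-l$ early is among the best.

The proof is in Appendix A.

## 6. CONCLUSIONS AND FUTURE WORK

Under (2), the level $1/2$ separates periods close to the true one from wrong periods, and one factor suffices to exclude each wrong period. The analysis still assumes a step timeline and exact autocorrelations. Removing these assumptions, as proposed in [3], is not addressed here.

## APPENDIX

## A. PROOF OF THEOREM 5.1

First, (1) implies (2). The left side of (1) is below $1/2$. Since $\eta\ge1$, the last entry on the right is at least

$$\frac{2\pi l}{\tau}+\frac14+\frac32\Big(1-\frac1{\eta+\rho}\Big).$$

Hence $l/\tau<1/(8\pi)<1/25$ and $\eta+\rho<6/5$. From now on we use only (2).

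Rescale time and tweet counts so that $\tau=1$ and $n_{\min}=1$; this changes no score. Then $1\le n_j\le\eta$, the timeline is supported in $[0,m]$, and the background rate is $b=\rho/(1-l)$. From (2),

$$bl\le\tfrac1{120},\qquad \alpha\le(1+\rho)N,\qquad \alpha\le(\eta+\rho)m\le\tfrac65m.\tag{3}$$

The folded timeline equals $N/l$ on $[0,l)$ and the smaller constant $(m-1)b$ elsewhere. For $w<1$, the best windows are therefore exactly those containing the meeting, and they start at most $w-l$ early. For $w\ge1$, every window contains the meeting, and every start is within $1/2\le w-l$ of the true one. In both cases the chosen window holds a fraction at least $N/\alpha\ge1/(1+\rho)\ge\gamma$ of the tweets, so the synchronization test passes.

The cohesion test passes by Definition 3.1. As $\delta<1/2$, the next lemma and (P1) settle the regularity test and the bound on the period.

**LEMMA A.1** (SEPARATION AT ONE HALF). *A candidate as in (P1) has $S(T)>1/2$. A candidate with $|T-1|>l+\epsilon$ has $S(T)\le1/2$.*

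PROOF. We have $\eta(1+\rho)\le\big((\eta+1+\rho)/2\big)^2\le1.21$. For a candidate as in (P1), Lemmas A.2 and A.4 below thus give

$$S(T)\ge0.64\cdot0.96/1.21>1/2.$$

Now let $|T-1|>l+\epsilon$. We may assume $R(T)>1/2$. By Lemma A.3, $T<m/2$ and $T$ is within $l$ of an integer. That integer is neither 0 nor 1, so

$$2-l<T<m/2\qquad\text{and}\qquad\epsilon<T-1-l.$$

Rounding to the nearest frequency gives $T-\epsilon/2\le T^*\le T+\epsilon$. (Between adjacent sampled periods, the rounding switches at their harmonic mean, which is at most their midpoint.) Hence

$$3/2<(T+1+l)/2<T^*<2T<m,$$

and Lemma A.5 gives $F(T^*)\le1/2$. □

### A.1 Results about Autocorrelation

**LEMMA A.2** (THE RIGHT SHIFT). *If $|T-1|\le l/50$, then $R(T)\ge0.64/\eta$.*

PROOF. Shifted by $T$, each meeting but the last overlaps the next in length at least $0.98\,l$. So $A(T)\ge(0.98/l)\sum_{j=0}^{m-2}n_jn_{j+1}$. Choose $i$ with $n_i=1$, and bound each product below by the factor whose index is farther from $i$. This shows that the sum is at least $N-1\ge2N/3$. On the other hand, by (3),

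$$A(0)=\sum_j n_j^2/l+(m-1)\rho b\le\eta N/l+N\rho b\le1.01\,\eta N/l.$$

Finally, $0.98\cdot(2/3)/1.01>0.64$. □

**LEMMA A.3** (WRONG SHIFTS). *If $T\ge m/2$, or if $T$ is at distance at least $l$ from every integer, then $R(T)\le1/2$.*

PROOF. In the first case $f$ is supported in $[0,2T]$, so

$$A(T)=\int_0^Tf(t)f(t+T)\,dt\le\frac12\int_0^T\big(f(t)^2+f(t+T)^2\big)\,dt=\frac12A(0).$$

In the second case, $t$ and $t+T$ never both lie in meetings, so $f(t)f(t+T)\le b\,\big(f(t)+f(t+T)\big)$. Integrating gives $A(T)\le2b\alpha$. Since $A(0)\ge N/l$, (3) gives $R(T)\le2bl(1+\rho)\le1/50$. □

### A.2 Results about Fourier Coefficients

**LEMMA A.4** (THE RIGHT FREQUENCY). *If $|1/U-1|\le1/(200m)$, then $F(U)\ge0.96/(1+\rho)$.*

PROOF. Let $q=f-b\mathbf 1_{[0,m-1)}$. The subtracted constant spans whole periods, so $\hat q(1)=\hat f(1)$. The function $q$ is nonnegative, vanishes outside the meetings, and has mass $N-(m-1)bl\ge0.99N$. Therefore

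$$|\hat f(1)|\ge\int q(t)\cos\big(2\pi(t-l/2)\big)\,dt\ge0.99N\cos(\pi/25)\ge0.98N,$$

and $F(1)\ge0.98/(1+\rho)$.

Since $|t-m/2|\le m/2$ on the support of $f$, the derivative of $e^{\pi im\xi}\hat f(\xi)$ has modulus at most $\pi m\alpha$. Passing from frequency 1 to $1/U$ thus lowers $F$ by at most $\pi/200<0.02/(1+\rho)$. □

**LEMMA A.5** (WRONG FREQUENCIES). *If $3/2\le U\le m$, then $F(U)\le1/2$.*

PROOF. As $m\ge3$, the frequency $\xi=1/U$ lies in $[1/m,1-1/m]$. By concavity of the sine,

$$\sin\pi\xi\ge\sin(\pi/m)\ge(3/m)\sin(\pi/3)>5/(2m).$$

Let $p$ equal $1/l$ on the meetings and 0 elsewhere. It consists of $m$ translates of a pulse of mass 1, so

$$|\hat p(\xi)|\le\Big|\sum_{j=0}^{m-1}e^{-2\pi ij\xi}\Big|\le\frac1{\sin\pi\xi}<\frac{2m}5.$$

The remainder $f-p$ is nonnegative and has mass $\alpha-m$. Hence $|\hat f(\xi)|\le\alpha-3m/5\le\alpha/2$, by (3). □
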